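# Mean-Field Limit of Deep BSDE Training: The Learning Rate and the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** The deep BSDE method uses one subnetwork for each of $N$ time steps. This paper finds the limit of its training by stochastic gradient descent as $N\to\infty$, with no growth of the subnetworks and no decay of the learning rate in $N$. The equation is scalar and decoupled, with smooth Lipschitz coefficients, and the weights are confined to a bounded set. On the scale of $N$ iterations, every limit point solves a McKean–Vlasov equation whose noise is generated by the terminal residual. The limit is unique under a contraction condition.

An entropy inequality for the limit has two consequences. A convergent run needs at least $(1-o(1))\,rN\log(1/\varepsilon)$ iterations to reach mean square error $\varepsilon$, where $r$ is the effective number of parameters of a subnetwork. For networks with output biases, convergence is impossible above an explicit learning rate of order $1/d$, where $d$ is the dimension of the noise. Finally, suppose that the driver does not depend on $y$, the horizon is short, and the gradient noise is isotropic or is made so. Then a small constant learning rate brings nonconvex subnetworks of fixed size to a near-best approximation in $O(N)$ iterations.

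**Keywords** BSDEs, Deep learning, Stochastic gradient descent, McKean–Vlasov equation, Relaxed control, Entropy

**2020 MR Subject Classification** 62L20, 65C30, 60K35, 90C26

## 1 Introduction

Neural networks are now a standard tool for high dimensional parabolic partial differential equations (PDEs for short) and backward stochastic differential equations (BSDEs for short). The deep BSDE method of E, Han and Jentzen [4] divides the time interval into $N$ steps and assigns a subnetwork to each step. All subnetworks are trained together by stochastic gradient descent (SGD for short) on the terminal mismatch. Han and Long [8] proved that a small loss implies a small error, and such estimates now cover a class of strongly coupled equations (see [1]). They do not say whether training makes the loss small, and the review [7] lists the optimization error among the main open problems. Chan-Wai-Nam et al. [2] found numerically that sharing one network among the time steps works better than the original architecture.

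Wang and Tang [21] applied the theory of Ghadimi and Lan [6] to this method. Assuming bounded weights, they obtained gradient convergence at the rate $K^{-1/4}$ in $K$ iterations, with a view to choosing the learning rate and the number of iterations. They noted that the gradient can converge while the error does not, and that the known global convergence results need very many neurons. Wide networks remain the main source of such results (see [16, 18]). The preprint [22] treats the choice of the learning rate as a stochastic control problem. On a fine grid, gradient bounds cannot settle these questions: once the initial value is fitted, the gradient is $O(N^{-1/2})$ even for untrained subnetworks (Remark 4.1).

We therefore study the training dynamics itself, and regard the subnetworks as $N$ interacting particles. The closest earlier idea is due to Wang, Mattingly and Lu [20], who found McKean–Vlasov limits for the coordinates of online regression and principal component algorithms. For linear least squares, it is known that the trace of the Hessian limits the learning rate (see [3, 13]). Langevin dynamics for relaxed controls, at a temperature prescribed from outside, was studied by Hu, Kazeykina and Ren [10] and by Šiška and Szpruch [17]. Mori et al. [12] observed that noise proportional to the loss makes the logarithm of the loss the relevant potential. In our problem the particles are nonlinear networks, they interact through a nonlinear stochastic equation, and the temperature is produced by the algorithm.

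Our contributions are the following. They hold for scalar decoupled equations with smooth Lipschitz coefficients, and for smooth subnetworks with confined weights (Assumptions A).

1. **The limit** (Theorem 4.1). On the scale of $N$ iterations, every limit point of the training solves a McKean–Vlasov equation. Its drift is the negative gradient of a second-order Hamiltonian of the type introduced by Peng [15]. The limit is unique under a contraction condition, which holds for instance if the driver is affine in $y$.

2. **The learning rate and the number of iterations** (Theorem 4.2). Near the solution, one iteration lowers the total entropy of the subnetworks by at most $1/2$ on average. This gives the lower bound $rN\log(1/\varepsilon)$, to leading order, for convergent runs, and a ceiling on the learning rate. No convexity is assumed. For example, take a driver independent of $y$, one common learning rate, and any subnetworks with output biases of sufficient range. Then the error cannot tend to zero at a learning rate above $2/(1+dT)$. The constants of Theorem 4.2 are optimal for drivers independent of $y$.

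3. **Global convergence at fixed size** (Theorem 4.3). Suppose that the driver is independent of $y$, the horizon is short, and the gradient noise is isotropic. Then SGD with a small constant learning rate comes within a constant factor of the best error in the network class, up to an exponentially small term, whatever local minima there are. Isotropy holds without modification for some sinusoidal networks. Other networks need an added noise proportional to the residual.

To our knowledge, this is the first description of the training of the method at fixed width and nonvanishing learning rate. All long-time statements concern the limit equation: $N$ tends to infinity first, and we prove no rate in $N$.

Section 2 states the algorithm. Section 3 introduces relaxed controls. Section 4 proves the three theorems. Section 5 gives two examples, and Section 6 is the Appendix.

## 2 The Deep BSDE Algorithm

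### 2.1 The problem

Let $W$ be a $d$-dimensional Brownian motion. We consider

$$
\begin{aligned}
X_t&=x_0+\int_0^t b(u,X_u)\,du+\int_0^t\sigma(u,X_u)\,dW_u,\\
Y^*_t&=g(X_T)+\int_t^T f(u,X_u,Y^*_u,Z^*_u)\,du-\int_t^T Z^*_u\cdot dW_u,
\end{aligned}\tag{2.1}
$$

with $X_t\in\mathbb R^q$ and $Y_t^*\in\mathbb R$. A subnetwork is a function $z(w,x)\in\mathbb R^d$ of a parameter $w$ and an input $x$. The parameter ranges over a $p$-dimensional flat torus $\mathbb T$, and $dw$ is the uniform probability measure on $\mathbb T$. We write $Dz$ for the $d\times p$ Jacobian in $w$ and $|Dz|$ for its Frobenius norm. The operators $\nabla$ and $\Delta$ act on $w$.

The algorithm has a learning rate $\eta$ for the initial value and a schedule $\gamma(\cdot)$ for the subnetworks. It also has an optional $p\times p$ noise matrix $\Sigma(w,x)$. Plain SGD is the case $\Sigma=0$ and $\gamma\equiv\eta$.

**Assumptions A**

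(i) The functions $b,\sigma,f,g$ are smooth, and all their derivatives of positive order are bounded. Put $\lambda=\sup|f_y|$.

(ii) The functions $z$ and $\Sigma$ are smooth. They and all their derivatives have polynomial growth in $x$, uniformly in $w$. Moreover, $z$ and all its $x$-derivatives are bounded.

(iii) The function $\gamma:[0,\infty)\to[0,\infty)$ is bounded and continuous, and $0<\eta<2e^{-2\lambda T}$.

(iv) The initial value $y^0$ is fixed. The initial parameters $w_n^0$ are independent, with a common smooth positive density $\rho^0$.

By Pardoux and Peng [14], $Y_t^*=U(t,X_t)$ and $Z_t^*=\sigma^\top U_x(t,X_t)$, where $U$ solves the associated semilinear PDE. In particular, $Z^*$ is continuous in $L^2$.

**Remark 2.1** The torus replaces the a priori bound on the weights assumed in [21]. Take a sigmoid network of any width and depth, and write each weight as $\chi(w^i)$. Here $\chi$ is a periodic triangle wave with smoothly rounded corners. It is the identity on $[-B,B]$, and $|\chi'|=1$ wherever $|\chi|\le B$. The range $B$ is arbitrary and may depend on the weight. Then (ii) holds, and the update is the usual one while the weights lie in $[-B,B]$.

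### 2.2 The algorithm

Let $h=T/N$ with $h\lambda\le1/2$, and let $t_n=nh$. For $\theta=(y,w_0,\dots,w_{N-1})$, set $\mathcal X_0=x_0$, $\mathcal Y_0=y$, and

$$
\begin{aligned}
\mathcal X_{n+1}&=\mathcal X_n+hb(t_n,\mathcal X_n)+\sigma(t_n,\mathcal X_n)\Delta W_n,\\
\mathcal Y_{n+1}&=\mathcal Y_n-hf(t_n,\mathcal X_n,\mathcal Y_n,z(w_n,\mathcal X_n))+z(w_n,\mathcal X_n)\cdot\Delta W_n .
\end{aligned}\tag{2.2}
$$

The residual is $R^N=\mathcal Y_N-g(\mathcal X_N)$, and the loss is $\psi(\theta)=\frac12\mathbb E(R^N)^2$. Put
$$\Gamma^N_n=\frac{\partial\mathcal Y_N}{\partial\mathcal Y_n}=\prod_{j=n}^{N-1}(1-hf_y),$$
with the $j$-th factor evaluated at step $j$. Let $W'$ be an independent $p$-dimensional Brownian motion. One step of the algorithm is

$$
y^+=y-\eta\,\Gamma_0^NR^N,\qquad
w_n^+=w_n-\gamma R^N\big[\Gamma^N_{n+1}Dz^\top(\Delta W_n-hf_z)+\Sigma\,\Delta W_n'\big],\tag{2.3}
$$

where $Dz$, $f_z$ and $\Sigma$ are evaluated at step $n$. For $\Sigma=0$, this is back-propagation applied to $\frac12(R^N)^2$.

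> **Algorithm 1: Deep BSDE Stochastic Gradients**
>
> **Input:** $N$, $K$, $\eta$, $\gamma(\cdot)$, $\theta^0$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> Draw new Brownian increments and compute (2.2).
>
> Obtain $\theta^{k+1}$ from $\theta^k$ by (2.3), with $\gamma=\gamma(kh)$.
>
> **end for**
>
> **Output:** $\theta^K$.

We call $s=kh$ the training time. Thus training time $s$ costs $sN/T$ iterations.

## 3 Relaxed Controls

Neighboring subnetworks receive different noise, so $w_n$ does not converge to a function of $t_n$. The limit is a relaxed control, that is, a measure $\mu=\mu_t(dw)\,dt$ on $[0,T]\times\mathbb T$ in which each $\mu_t$ is a probability measure. The set $\mathcal M$ of relaxed controls is convex and weakly compact. Its topology is given by the metric

$$
\mathsf d(\mu,\mu')=\sup\Big|\int_t^{t'}\langle\mu_u-\mu'_u,\varphi(u,\cdot)\rangle\,du\Big|,
$$

where the supremum is over $t<t'$ and over 1-Lipschitz functions $\varphi$ with $|\varphi|\le1$. A parameter $\theta$ defines the control $\mu^\theta_t=\delta_{w_n}$ for $t\in[t_n,t_{n+1})$.

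We measure the error in $Z$ by

$$
\mathcal E(\mu)=\int_0^T\langle\mu_t,\ell_t\rangle\,dt,\qquad
\ell_t(w)=\tfrac12\mathbb E|z(w,X_t)-Z_t^*|^2 .
$$

This functional is continuous on $\mathcal M$. Its minimum is $\mathcal E_*=\int_0^T\min_w\ell_t(w)\,dt$.

As in El Karoui and Méléard [5], let $\mathsf W$ be an $\mathbb R^d$-valued white noise on $[0,T]\times\mathbb T$ with intensity $\mu$. Let $X$ be driven by $W_t=\mathsf W([0,t]\times\mathbb T)$, and let

$$
dY_t=-\langle\mu_t,f(t,X_t,Y_t,z(\cdot,X_t))\rangle\,dt+\int_{\mathbb T}z(w,X_t)\cdot\mathsf W(dt,dw),\qquad Y_0=y.\tag{3.1}
$$

Define

$$
R=Y_T-g(X_T),\qquad \Gamma_t=\exp\Big(-\int_t^T\langle\mu_u,f_y\rangle\,du\Big).
$$

Let $v(t,x,y)$ be the value of $\frac12\mathbb ER^2$ for the system started from $(x,y)$ at time $t$. The coefficients of the limit equation are

$$
\mathcal H_t^{\mu,y}(w)=\mathbb E\big[-v_y\,f(t,X_t,Y_t,z)+(\sigma^\top v_{xy})\cdot z+\tfrac12v_{yy}|z|^2\big],\tag{3.2}
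$$

$$
a_t^{\mu,y}(w)=\mathbb E\big[R^2(\Gamma_t^2\,Dz^\top Dz+\Sigma\Sigma^\top)\big],\qquad
\Pi^\mu\varphi(y)=\mathbb E\,\varphi(y-\eta\Gamma_0R).\tag{3.3}
$$

Here $z,Dz,\Sigma$ are evaluated at $(w,X_t)$, and the derivatives of $v$ at $(t,X_t,Y_t)$.

Below, $C(y)$ is a constant of at most polynomial growth in $y$, independent of $\mu$ and $N$. We write $\|\cdot\|_j$ for the $L^j$ norm.

**Lemma 3.1** *The functions $\mathcal H$ and $a$, and each of their $w$-derivatives, are bounded by $C(y)$. They are Lipschitz in $(t,\mu)$ with constant $C(y)$, and their $y$-derivatives are bounded by $C(y)$. The same holds for $\Pi^\mu\varphi(y)$ if $\varphi\in C_c^\infty(\mathbb R)$.*

We postpone the proof to the Appendix.

**Lemma 3.2** *Let $\nu$ be an invariant probability measure of the kernel $\Pi^\mu$, and let $y$ have law $\nu$, independently of $\mathsf W$. Then all moments of $y$ and $R$ are bounded uniformly in $(\mu,\nu)$, and*

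$$
\mathcal E(\mu)+\mathbb E|y-Y_0^*|^2\le C\,\mathbb ER^2\le C'\mathcal E(\mu).\tag{3.4}
$$

*In Algorithm 1, all moments of $y^k$ are bounded uniformly in $k$ and $N$.*

**Proof** Since $\partial_yR=\Gamma_0$, we have $R(y)=R(Y_0^*)+\widetilde\Gamma\,(y-Y_0^*)$ with $e^{-\lambda T}\le\widetilde\Gamma\le e^{\lambda T}$. By A(iii), there is a deterministic $\varrho<1$ with $|1-\eta\Gamma_0\widetilde\Gamma|\le\varrho$. Hence

$$
|y-\eta\Gamma_0R-Y_0^*|\le\varrho|y-Y_0^*|+C|R(Y_0^*)|.
$$

Iteration gives $\|y-Y_0^*\|_j\le C\|R(Y_0^*)\|_j$ under any invariant law. The same argument applies to (2.3), because $e^{-2\lambda T}\le\Gamma_0^N\le e^{\lambda T}$.

The martingale part of $Y-Y^*$ is $\int(z-Z^*)\cdot d\mathsf W$, whose variance at time $T$ is $2\mathcal E(\mu)$. The drift is at most $C|Y-Y^*|+C\langle\mu_t,|z-Z^*|\rangle$ in absolute value. Gronwall's inequality gives
$$\mathbb ER(y)^2\le C\big(|y-Y_0^*|^2+\mathcal E(\mu)\big)$$
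for each fixed $y$, and the second inequality in (3.4) follows. The first is the usual a priori estimate for BSDEs, obtained from Itô's formula for $e^{Ct}|Y_t-Y_t^*|^2$. ∎

## 4 Convergence of the Training

### 4.1 The McKean–Vlasov limit

Consider a continuous path $s\mapsto\mu_s=\mu_{s,t}(dw)\,dt$ in $\mathcal M$ and a measurable family $\nu_s$ of probability measures on $\mathbb R$. Put

$$
\mathcal H_{s,t}=\int\mathcal H_t^{\mu_s,y}\,\nu_s(dy),\qquad a_{s,t}=\int a_t^{\mu_s,y}\,\nu_s(dy).
$$

We call $(\mu,\nu)$ a *solution of the limit equation* if

$$
\nu_s\Pi^{\mu_s}=\nu_s\quad\text{for almost every }s,\tag{4.1}
$$

$$
\partial_s\mu_{s,t}=\gamma\,\nabla\cdot(\mu_{s,t}\nabla\mathcal H_{s,t})+\frac{\gamma^2}2\sum_{i,j}\partial_{ij}(a^{ij}_{s,t}\,\mu_{s,t}),\qquad\mu_{0,t}=\rho^0dw.\tag{4.2}
$$

Here $\gamma=\gamma(s)$, and (4.2) is tested against smooth functions of $(t,w)$. Thus the initial value is in equilibrium with the current subnetworks. The subnetwork at time $t$ follows the diffusion
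$$dw=-\gamma\nabla\mathcal H_{s,t}\,ds+\gamma a_{s,t}^{1/2}\,dB_s,$$
where $B$ is a Brownian motion in training time.

We first compute the effect of one iteration.

**Lemma 4.1** *Fix $\theta$, and put $\mu=\mu^\theta$ and $\delta_n=w_n^+-w_n$. For $t\in[t_n,t_{n+1}]$, we have $\mathbb E\delta_n=-\gamma\nabla_{w_n}\psi$ and*

$$
\nabla_{w_n}\psi=h\nabla\mathcal H_t^{\mu,y}(w_n)+O(h^{3/2}),\qquad
\mathbb E\,\delta_n\delta_n^\top=\gamma^2h\,a_t^{\mu,y}(w_n)+O(h^{3/2}).\tag{4.3}
$$

*For $j<\infty$, deterministic vectors $c_n$ with $|c_n|\le1$, and $\varphi\in C_c^\infty(\mathbb R)$, we have*

$$
\|\delta_n\|_j=O(h^{1/2}),\qquad\Big\|\sum_nc_n\cdot\delta_n\Big\|_j=O(1),\qquad
\mathbb E\varphi(y^+)=\Pi^\mu\varphi(y)+O(h^{1/2}).\tag{4.4}
$$

*All implied constants are of the form $C(y)$.*

**Proof** For $\mu=\mu^\theta$, (2.2) is the Euler scheme of $X$ and (3.1). The coefficients are smooth on each grid interval, with bounds independent of the $w_n$. The derivatives of the scheme in its starting point form the Euler scheme of the variational equations. The standard strong estimate therefore gives an $L^j$ error $O(h^{1/2})$ for the state and for these derivatives, uniformly in the $w_n$. This proves the first and third statements of (4.4).

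Let $v^n(x,y)$ be the value of $\frac12\mathbb E(R^N)^2$ for the scheme started from $(x,y)$ at step $n$. By the same estimate, its first and second derivatives differ from those of $v(t_n,\cdot)$ by $O(h^{1/2})$, with constants of polynomial growth. The Markov property and Gaussian integration by parts in $\Delta W_n$ give

$$
\begin{aligned}
\nabla_{w_n}\psi&=\mathbb E\big[v_y^{n+1}Dz^\top(\Delta W_n-hf_z)\big]\\
&=h\,\mathbb E\big[Dz^\top(\sigma^\top v_{xy}^{n+1}+v_{yy}^{n+1}z-v_y^{n+1}f_z)\big],
\end{aligned}
$$

where the derivatives of $v^{n+1}$ are taken at $(\mathcal X_{n+1},\mathcal Y_{n+1})$. Comparison with the gradient of (3.2) proves the first part of (4.3) at $t=t_n$.

Replacing $\Delta W_n$ by zero changes $R^N$ and $\Gamma^N_{n+1}$ by $O(h^{1/2})$ in $L^j$. It leaves $\mathcal X_n$ unchanged, and makes these three variables jointly independent of $(\Delta W_n,\Delta W_n')$. This gives the second part of (4.3) at $t=t_n$. Lemma 3.1 extends both parts to $[t_n,t_{n+1}]$.

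Finally,

$$
\sum_nc_n\cdot\delta_n=-\gamma R^N\Big[\Gamma_0^N\sum_n\frac{\Gamma^N_{n+1}}{\Gamma_0^N}(Dz\,c_n)\cdot(\Delta W_n-hf_z)+\sum_nc_n\cdot\Sigma\,\Delta W_n'\Big].
$$

The ratio $\Gamma^N_{n+1}/\Gamma^N_0$ is bounded and is known at time $t_n$. By Burkholder's inequality, both sums on the right are bounded in every $L^j$. ∎

Let $\mu_s^N$ be the linear interpolation of $\mu^N_{kh}=\mu^{\theta^k}$. Let $\nu^N(ds,dy)=\delta_{y^{\lfloor s/h\rfloor}}(dy)\,ds$. On bounded intervals of $s$, we use uniform convergence for $\mu^N$ and weak convergence for $\nu^N$.

**Theorem 4.1** *Under Assumptions A, the laws of $(\mu^N,\nu^N)$ are tight, and every limit point is almost surely a solution of the limit equation. Suppose in addition that*

$$
\sup_{\mu,y}\mathbb E\,|1-\eta\,\partial_y(\Gamma_0R)|^4<1.\tag{4.5}
$$

*Then the solution is unique, and $\mu^N\to\mu$ in probability. In particular, the error $\mathcal E$ after $\lfloor sN/T\rfloor$ iterations tends to $\mathcal E(\mu_s)$ in probability.*

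**Proof** We treat the fast variable $y$ by the occupation measure method of Kurtz [11].

**Step One** Let $\varphi(t,w)$ be smooth, and let $\varphi_n$ be its average over $t\in[t_n,t_{n+1}]$. Then $\langle\mu^\theta,\varphi\rangle=h\sum_n\varphi_n(w_n)$. The increment of this quantity in one iteration is

$$
h\sum_n\Big(\nabla\varphi_n\cdot\delta_n+\tfrac12\delta_n^\top\nabla^2\varphi_n\,\delta_n+O(|\delta_n|^3)\Big).\tag{4.6}
$$

By (4.4) and Lemma 3.2, its $L^2$ norm is $O(h)$. Hence $\|\langle\mu^N_s-\mu^N_{s'},\varphi\rangle\|_2\le C|s-s'|$. Kolmogorov's criterion and the compactness of $\mathcal M$ give tightness of $\mu^N$. The moment bounds on $y^k$ give tightness of $\nu^N$.

**Step Two** By (4.3), the conditional mean of (4.6) given $\theta$ is $hF(s,\mu^\theta,y)+O(h^{3/2})$, where

$$
F(s,\mu,y)=\Big\langle\mu,\;-\gamma(s)\nabla\mathcal H^{\mu,y}\cdot\nabla\varphi+\tfrac12\gamma(s)^2\operatorname{tr}(a^{\mu,y}\nabla^2\varphi)\Big\rangle .
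$$

The martingale part consists of $O(1/h)$ increments of size $O(h)$, so it is $O(h^{1/2})$ in $L^2$. Therefore

$$
\langle\mu_s^N-\mu_0^N,\varphi\rangle-\int_{[0,s]\times\mathbb R}F(u,\mu_u^N,y)\,\nu^N(du,dy)\longrightarrow0
$$

in probability. By Lemma 3.1, $F$ is continuous and has polynomial growth in $y$. The moment bounds allow us to pass to the limit along any convergent subsequence. The limit of $\nu^N$ has the form $\nu_s(dy)\,ds$, and $\mu^N_0\to\rho^0dw\,dt$ by the law of large numbers. Using a countable dense family of test functions, we obtain (4.2).

**Step Three** For $\varphi\in C_c^\infty(\mathbb R)$, the telescoping sum $h\sum_{k<s/h}(\varphi(y^{k+1})-\varphi(y^k))$ is $O(h)$. Its martingale part is $O(h^{1/2})$. By (4.4), the limit satisfies
$$\int_0^s\langle\nu_u,\Pi^{\mu_u}\varphi-\varphi\rangle\,du=0\quad\text{for all }s.$$
This is (4.1).

Uniqueness under (4.5) is proved in the Appendix. The limit is then deterministic, so the convergence holds in probability. ∎

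**Remark 4.1** By (4.3), $\sum_n|\nabla_{w_n}\psi|^2\le C(y)h$ at every parameter. For arbitrary subnetworks, a minimizer of $\psi$ in $y$ is bounded uniformly in $N$, and at that point $|\nabla\psi|=O(N^{-1/2})$. A small gradient therefore does not show that the subnetworks have been trained. Theorem 4.1 shows that $o(N)$ iterations leave $\mathcal E$ asymptotically unchanged.

**Remark 4.2** We have $\partial_y(\Gamma_0R)=\Gamma_0^2+R\,\partial_y\Gamma_0$. If $f_{yy}=0$, the last term vanishes and (4.5) follows from A(iii). If $(1+|y|)f_{yy}$ is bounded, that term is $O(T)$ in $L^4$, uniformly in $(\mu,y)$, because $\sup_t|R|/(1+|Y_t|)$ has bounded moments. So (4.5) holds for fixed $\eta\in(0,2)$ and small $T$. This covers the Allen–Cahn nonlinearity, modified to be affine for large $|y|$.

### 4.2 The learning rate and the number of iterations

In this subsection $(\mu,\nu)$ is any solution of the limit equation, and (4.5) is not assumed. We write $\mathcal E_s=\mathcal E(\mu_s)$. At training time $s$, expectations refer to (3.1) with the control $\mu_s$ and with $y$ of law $\nu_s$.

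**Lemma 4.2** *The measure $\mu_{s,t}$ has a density $\rho_{s,t}$. On bounded intervals of $s$, and uniformly in $t$, this density is bounded below by a positive constant, is Lipschitz in $s$, and has bounded $w$-derivatives of every order.*

The proof is in the Appendix. Define

$$
\operatorname{Ent}(\mu_s)=\int_0^T\!\!\int\rho_{s,t}\log\rho_{s,t}\,dw\,dt\ge0,\qquad
Q_s=\mathbb E\int_0^T\Gamma_t^2\,\langle\mu_{s,t},|Dz(\cdot,X_t)|^2\rangle\,dt .
$$

The number $Q_s$ corresponds to $\sum_n\mathbb E|\nabla_{w_n}R^N|^2$, the trace of the Gauss–Newton matrix of the subnetworks. Put

$$
c_0=\begin{cases}2-\eta&\text{if } f \text{ does not depend on } y,\\ 2&\text{otherwise.}\end{cases}
$$

**Lemma 4.3** *For almost every $s$,*

$$
\frac d{ds}\operatorname{Ent}(\mu_s)\le\gamma Q_s-\frac{(\gamma Q_s)^2}{c_0}+C\sqrt{\mathcal E_s}\le\frac{c_0}4+C\sqrt{\mathcal E_s}.\tag{4.7}
$$

The total entropy of the $N$ subnetworks corresponds to $-\operatorname{Ent}/h$, and one iteration lasts for the time $h$. So (4.7) is the bound of $1/2$ per iteration announced in Section 1.

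**Proof** We drop the index $s$. The letter $\Xi$ denotes a polynomial in $\sup_t|X_t|$.

**Step One** Along $(t,X_t,Y_t)$, we have

$$
v_y=\mathbb E[\Gamma_tR\mid\mathcal F_t],\qquad v_{yy}=\mathbb E[\Gamma_t^2+R\,\partial\Gamma_t/\partial Y_t\mid\mathcal F_t],
$$

and $\partial\Gamma_t/\partial Y_t$ is bounded. Put $\zeta_t(w)=\sigma^\top v_{xy}+v_{yy}z(w,X_t)$. The process $(\Gamma_0/\Gamma_t)v_y$ equals the martingale $\mathbb E[\Gamma_0R\mid\mathcal F_t]$. By Itô's formula, its integrand against $\mathsf W$ is $(\Gamma_0/\Gamma_t)\zeta_t$. Thus (3.4) gives

$$
\sup_t\mathbb E\,v_y^2+\mathbb E\int_0^T\langle\mu_t,|\zeta_t|^2\rangle\,dt\le C\mathcal E .
$$

From (3.2),

$$
\nabla\mathcal H_t=\mathbb E[Dz^\top(\zeta_t-v_yf_z)],\qquad
\Delta\mathcal H_t=\mathbb E[v_{yy}|Dz|^2+\zeta_t\cdot\Delta z-v_y\Delta f],
$$

where $\Delta f$ is the Laplacian of $w\mapsto f(t,X_t,Y_t,z(w,X_t))$. Also $\mathbb E[R^2\Xi]\le\|R\|_2\|R\,\Xi\|_2\le C\sqrt{\mathcal E}$. The Cauchy–Schwarz inequality now yields

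$$
\langle\mu,|\nabla\mathcal H|^2\rangle\le C\mathcal E,\qquad
|\langle\mu,\Delta\mathcal H\rangle-Q|\le C\sqrt{\mathcal E},\qquad
|a|+|\nabla^2a|\le C\sqrt{\mathcal E}.\tag{4.8}
$$

**Step Two** By Lemma 4.2, we may multiply (4.2) by $\log\rho$ and integrate by parts. This gives

$$
\frac d{ds}\operatorname{Ent}=\gamma\langle\mu,\Delta\mathcal H\rangle+\frac{\gamma^2}2\Big\langle\mu,\sum_{i,j}\partial_{ij}a^{ij}\Big\rangle-\frac{\gamma^2}2\mathcal I,
$$

where $\mathcal I=\langle\mu,(\nabla\log\rho)^\top a\,\nabla\log\rho\rangle$. In view of (4.8), it remains to show that

$$
\mathcal I\ge\frac2{c_0}Q^2-C\sqrt{\mathcal E}.\tag{4.9}
$$

**Step Three** We use the spread of the subnetworks to bound the residual from below. Let
$$\bar z_t=\langle\mu_t,z(\cdot,X_t)\rangle,\qquad V_t=\langle\mu_t,|z-\bar z_t|^2\rangle.$$
The noise term in (3.1) is $\bar z_t\cdot dW_t+dM_t$, where $M=\int(z-\bar z)\cdot d\mathsf W$. The integrand of $M$ has zero $\mu_t$-mean, so $M$ is an integral against the part of $\mathsf W$ that is independent of $W$. Given $(W,y)$, it is a Gaussian martingale with bracket $\int V_t\,dt$.

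Put $\varsigma^2=\int_0^TV_t\,dt$ and $M^*=\sup_t|M_t|$. Then $\varsigma$ is bounded, and $\mathbb E\varsigma^2\le2\mathcal E$.

Let $Y^\circ,\Gamma^\circ,R^\circ$ be obtained by deleting $M$ from (3.1). They are functions of $(W,y)$. Gronwall's inequality gives $|Y-Y^\circ|\le CM^*$. Since $f_{yy}$ is bounded, linearization around $Y^\circ$ gives

$$
|\Gamma_t/\Gamma_t^\circ-1|\le CM^*,\qquad
|R-\widehat R|\le C(M^*)^2,\qquad
\widehat R:=R^\circ+\int_0^T\Gamma_t^\circ\,dM_t .
$$

Given $(W,y)$, the variable $\widehat R$ is Gaussian with variance $V=\int_0^T(\Gamma_t^\circ)^2V_t\,dt\ge c\varsigma^2$. In conditional norms, $\|\widehat R\|_4\le C\|\widehat R\|_2$ and $\|M^*\|_4\le C\varsigma$. Therefore, still in conditional norms,

$$
\|R(1-CM^*)_+\|_2\ge\|\widehat R\|_2\,(1-C'\varsigma)_+\ge\sqrt V\,(1-C'\varsigma)_+ .\tag{4.10}
$$

Define

$$
G=\int_0^T(\Gamma^\circ_t)^2\langle\mu_t,|Dz\,\nabla\log\rho_t|^2\rangle\,dt,\qquad
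Q^\circ=\int_0^T(\Gamma_t^\circ)^2\langle\mu_t,|Dz|^2\rangle\,dt .
$$

We integrate by parts in $w$, as in the Cramér–Rao inequality (see Stam [19]):

$$
\langle\mu_t,|Dz|^2\rangle=-\big\langle\mu_t,(z-\bar z_t)\cdot(Dz\,\nabla\log\rho_t+\Delta z)\big\rangle .
$$

It follows that $Q^\circ\le\sqrt{VG}+\Xi\varsigma$. Moreover, $Q^\circ\le\Xi$ and $|\mathbb EQ^\circ-Q|\le\mathbb E[\Xi M^*]\le C\sqrt{\mathcal E}$. Dropping the nonnegative term with $\Sigma$ in (3.3) and using (4.10), we find

$$
\mathcal I\ge\mathbb E\big[VG\,(1-C'\varsigma)_+^2\big]\ge\Big(\mathbb E\big[\sqrt{VG}\,(1-C'\varsigma)_+\big]\Big)^2\ge Q^2-C\sqrt{\mathcal E}.
$$

This is (4.9) with $c_0=2$.

**Step Four** Suppose that $f$ does not depend on $y$. Then $\Gamma=1$, and $V$ and $G$ are functions of $W$. We can write $R=y-\bar y+R_1+M_T$, where $\bar y$ is a constant and $R_1$ is a centered function of $W$. The chain $\Pi^\mu$ is
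$$y^+-\bar y=(1-\eta)(y-\bar y)-\eta(R_1+M_T).$$
Hence

$$
\mathbb Ey=\bar y,\qquad\operatorname{Var}y=\frac\eta{2-\eta}\,\mathbb E(R_1+M_T)^2\ge\frac\eta{2-\eta}\,\mathbb EV.\tag{4.11}
$$

Since $\mathbb E[R^2\mid W]\ge V+\operatorname{Var}y$, we get

$$
\mathcal I\ge\mathbb E[VG]+\frac\eta{2-\eta}\,\mathbb EV\,\mathbb EG\ge\frac2{2-\eta}\big(\mathbb E\sqrt{VG}\big)^2 .
$$

As $\mathbb E\sqrt{VG}\ge Q-C\sqrt{\mathcal E}$, this is (4.9) with $c_0=2-\eta$. ∎

To turn (4.7) into statements about the error, we use two properties of the subnetwork.

**Assumptions B**

(i) There is $r>0$ such that $\int e^{-\ell_t/\varepsilon}\,dw\le C\varepsilon^{r/2}$ for all $t$ and all $\varepsilon>0$.

(ii) There is $m>0$ such that $|Dz(w,x)|^2\ge m-C\ell_t(w)$ for all $(t,w,x)$.

We call $r$ the effective number of parameters. One can take $r=p$ if $\ell_t$ grows quadratically away from a bounded number of zeros, uniformly in $t$.

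Both conditions hold with $r=m=d$ for every network with output biases of sufficient range. Indeed, let $z=\chi(w')+\widetilde z(w'',x)$, with $\chi$ as in Remark 2.1 applied to $d$ coordinates $w'$. Let $B\ge1+\sup|\widetilde z|+\sup_t|\mathbb EZ_t^*|$. Jensen's inequality gives
$$2\ell_t\ge|\chi(w')+\mathbb E\widetilde z-\mathbb EZ_t^*|^2,$$
and integration in $w'$ proves (i). For (ii), either all biases lie in $[-B,B]$ and $|Dz|^2\ge d$, or else $\ell_t\ge1/2$.

**Theorem 4.2** *Under Assumptions A, every solution of the limit equation has the following properties.*

(a) *For every schedule as in* A(iii), *$\mathcal E_s\ge\mathcal E_0e^{-Cs}$. Under* B(i),

$$
rT\log\frac1{\mathcal E_s}\le\frac{c_0}2\,s+C+C\int_0^s\sqrt{\mathcal E_u}\,du.\tag{4.12}
$$

*If moreover $\mathcal E_s\to0$, then the first training time with $\mathcal E_s\le\varepsilon$ corresponds to at least*

$$
\Big(\frac2{c_0}-o(1)\Big)\,rN\log\frac1\varepsilon\qquad(\varepsilon\to0)
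$$

*iterations.*

(b) *Let $\gamma>0$ be constant. If $\mathcal E_s\to0$, then $\limsup_{S\to\infty}S^{-1}\int_0^SQ_s\,ds\le c_0/\gamma$. Under* B(ii),

$$
\gamma\,m\int_0^Te^{-2\lambda t}\,dt>c_0\quad\text{implies}\quad\liminf_{S\to\infty}\frac1S\int_0^S\mathcal E_s\,ds>0.\tag{4.13}
$$

**Proof** (a) We have $|\nabla\ell_t|^2\le C\ell_t$ and $\nabla^2\ell_t\ge-C\sqrt{\ell_t}\,I$. Testing (4.2) with $\ell$ and using (4.8) gives $d\mathcal E_s/ds\ge-C\mathcal E_s$.

By the Gibbs variational inequality,

$$
\int\rho\log\rho\,dw\ge-\frac1\varepsilon\int\rho\,\ell_t\,dw-\log\int e^{-\ell_t/\varepsilon}\,dw.
$$

We integrate in $t$. Under B(i), finiteness of the entropy forces $\mathcal E_s>0$. The choice $\varepsilon=\mathcal E_s$ then gives

$$
\operatorname{Ent}(\mu_s)\ge\frac{rT}2\log\frac1{\mathcal E_s}-C.\tag{4.14}
$$

Together with (4.7), this proves (4.12). If $\mathcal E_s\to0$, the integral in (4.12) is $o(s)$. The last claim follows, since training time $s$ costs $sN/T$ iterations.

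(b) Since $\operatorname{Ent}\ge0$, integration of (4.7) gives

$$
\frac1S\int_0^S\Big(\frac{(\gamma Q_s)^2}{c_0}-\gamma Q_s\Big)ds\le\frac CS+\frac CS\int_0^S\sqrt{\mathcal E_s}\,ds.\tag{4.15}
$$

The first claim follows from Jensen's inequality.

For the second, put $x_*=\gamma m\int_0^Te^{-2\lambda t}dt>c_0$. By B(ii) and the bound $\Gamma_t\ge e^{-\lambda(T-t)}$, we have $\gamma Q_s\ge x_*-C\mathcal E_s$. The convex function $x^2/c_0-x$ has a positive value and a positive slope at $x_*$. So the integrand on the left of (4.15) is at least $c-C\mathcal E_s$ with $c>0$. Since $\mathcal E$ is bounded, (4.13) follows. ∎

**Remark 4.3** Take plain SGD, a driver independent of $y$, and output biases as above. Then (4.13) applies as soon as $\gamma>2/(1+dT)$. For $f=0$ and large $N$, the Lipschitz constant of $\nabla\psi$ equals $1$, so the step size restriction in [6, 21] is only $\gamma\le2$. It does not see the dimension.

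### 4.3 Global convergence for subnetworks of fixed size

We now assume that $f$ does not depend on $y$, that $\gamma>0$ is constant, and that

$$
Dz^\top Dz+\Sigma\Sigma^\top=\Lambda I\quad\text{for all }(w,x),\tag{4.16}
$$

where $\Lambda>0$ is a constant. There are two ways to meet this condition.

- It holds with $\Sigma=0$ for the sinusoidal networks $z=\big(\cos(k_j\cdot w+\xi_j\cdot x),\ \sin(k_j\cdot w+\xi_j\cdot x)\big)_j$, where $k_j\in\mathbb Z^p$ and $\sum_jk_jk_j^\top=\Lambda I$.
- For any network with bounded $Dz$, it holds with $\Lambda>\sup|Dz|^2$ and $\Sigma=(\Lambda I-Dz^\top Dz)^{1/2}$. This includes the sigmoid networks of Remark 2.1 with smoothly clipped inputs.

By Remark 4.2, the solution of the limit equation is unique. Let $J(\mu)$ be half the variance of $R$ for a fixed $y$. It does not depend on $y$. Put

$$
\kappa=\frac{2\gamma\Lambda}{2-\eta},\qquad\beta=\sqrt T\,\sup|f_z|.
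$$

**Lemma 4.4** *The limit equation becomes*

$$
\partial_s\rho=\gamma\,\nabla\cdot\big(\rho\nabla\mathcal H+\kappa J(\mu_s)\nabla\rho\big),\tag{4.17}
$$

*and $\mathcal H$ is the first variation of $J$ at $\mu_s$. If $\beta<1$, then for all $\mu'\in\mathcal M$,*

$$
(1-\beta)^2\mathcal E\le J\le(1+\beta)^2\mathcal E,\qquad
\langle\mu_s-\mu',\mathcal H\rangle\ge(1-6\beta)\mathcal E_s-(1+3\beta)\mathcal E(\mu').\tag{4.18}
$$

**Proof** By (4.11), $\mathbb ER^2=2J+\operatorname{Var}y=4J/(2-\eta)$. Since $a=\Lambda\,\mathbb ER^2\,I$, we get (4.17).

By formula (6.1) in the Appendix, $\mathcal H^{\mu,y}$ is the first variation in $\mu$ of
$$\tfrac12\mathbb ER(y)^2=J(\mu)+\tfrac12(y-\bar y(\mu))^2,$$
up to a function of $t$. The variation of the last term vanishes after averaging over $\nu_s$, whose mean is $\bar y$.

Consider the random variables

$$
A_\mu=\int_0^T\langle\mu_t,f(t,X_t,z)-f(t,X_t,Z_t^*)\rangle\,dt,\qquad
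B_\mu=\int_0^T(\bar z_t-Z_t^*)\cdot dW_t .
$$

They are linear in $\mu$, and they satisfy $\|A_\mu\|_2\le\beta\sqrt{2\mathcal E(\mu)}$ and $\|B_\mu\|_2\le\sqrt{2\mathcal E(\mu)}$. Up to a constant, $R=\int(z-Z^*)\cdot d\mathsf W-A_\mu$. This gives the first part of (4.18), and also

$$
J(\mu)=\mathcal E(\mu)-\operatorname{Cov}(A_\mu,B_\mu)+\tfrac12\operatorname{Var}A_\mu .
$$

Let primes refer to $\mu'$ and unprimed letters to $\mu_s$. Then

$$
\langle\mu_s-\mu',\mathcal H\rangle=\mathcal E-\mathcal E'-2\operatorname{Cov}(A,B)+\operatorname{Cov}(A',B)+\operatorname{Cov}(A,B')+\operatorname{Cov}(A,A-A').
$$

We have $|\operatorname{Cov}(A,B)|\le2\beta\mathcal E$. Each of the next two terms is at least $-\beta(\mathcal E+\mathcal E')$. The last is at least $-\frac14\operatorname{Var}A'\ge-\frac12\beta^2\mathcal E'$. This proves (4.18). ∎

Equation (4.17) is a Langevin equation whose temperature is proportional to the current loss.

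**Theorem 4.3** *Let Assumptions A and (4.16) hold. Let $f$ be independent of $y$, let $\gamma>0$ be constant, and suppose that $\beta<1/6$. For every $C_0>(1+3\beta)/(1-6\beta)$ there is $c>0$, independent of $\gamma$, $\eta$ and $\rho^0$, such that $\kappa\le c$ implies*

$$
\limsup_{s\to\infty}\mathcal E_s\le C_0\,\mathcal E_*+e^{-c/\kappa}.\tag{4.19}
$$

*If moreover $\mathcal E_*=0$ and* B(i) *holds with $r=p$, then $\mathcal E_s\to0$ for all sufficiently small $\kappa$.*

**Proof** We may assume that $\ell\not\equiv0$. Then $J(\mu_s)>0$, because $\rho>0$.

**Step One** Put $\Theta=\kappa J(\mu_s)$, and let $G_t$ be the probability density proportional to $e^{-\mathcal H_{s,t}/\Theta}$. Define

$$
\Phi(s)=\log J(\mu_s)+\kappa\operatorname{Ent}(\mu_s).
$$

By Lemma 4.4,

$$
\Phi'=\frac1J\iint(\mathcal H+\Theta\log\rho)\,\partial_s\rho\,dw\,dt=-\gamma\kappa\Theta\iint\rho\,\Big|\nabla\log\frac\rho G\Big|^2dw\,dt .
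$$

We use the logarithmic Sobolev inequality on $\mathbb T$ and the perturbation lemma of Holley and Stroock [9]. For $G\propto e^{-U}$, they give
$$\int\rho\,\Big|\nabla\log\frac\rho G\Big|^2dw\ge c\,e^{-\operatorname{osc}U}\int\rho\log\frac\rho G\,dw.$$
Since $\mathcal H$ is bounded,

$$
\Phi'\le-c\gamma\kappa\,e^{-C/\Theta}\mathcal D,\qquad\mathcal D:=\Theta\iint\rho\log\frac\rho G\,dw\,dt\ge0.\tag{4.20}
$$

Suppose that $\mathcal D\ge c_1(\mathcal E_s-x_\infty)$ for almost every $s$, with constants $c_1>0$ and $x_\infty\ge0$. We claim that $\limsup\mathcal E_s\le x_\infty$.

Otherwise $\mathcal E_s\ge x_\infty+2\varepsilon$ at arbitrarily large times, for some $\varepsilon>0$. The function $\mathcal E_s$ is Lipschitz by (4.2), so $\mathcal E_s\ge x_\infty+\varepsilon$ on a set of infinite measure. On this set, $\Theta$ and $\mathcal D$ are bounded below by positive constants. Then (4.20) gives $\Phi\to-\infty$. Since $\operatorname{Ent}\ge0$, it follows that $J\to0$, a contradiction.

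**Step Two** Let $\mu'_t$ be uniform on the ball of small radius $\delta$ around a measurably chosen minimizer of $\ell_t$. Then

$$
\mathcal E(\mu')\le\mathcal E_*+C\delta^2,\qquad\operatorname{Ent}(\mu')=pT\log(1/\delta)+\text{const}.
$$

The relative entropy of $\mu'_t$ with respect to $G_t$ is nonnegative. Subtracting it, we get
$$\mathcal D\ge\langle\mu_s-\mu',\mathcal H\rangle+\Theta\big(\operatorname{Ent}(\mu_s)-\operatorname{Ent}(\mu')\big).$$
By (4.18), $\Theta\le2\kappa\mathcal E_s$, and

$$
\mathcal D\ge(1-6\beta)\mathcal E_s-(1+3\beta)(\mathcal E_*+C\delta^2)-2\kappa\mathcal E_s\big(\operatorname{Ent}(\mu')-\operatorname{Ent}(\mu_s)\big)_+ .\tag{4.21}
$$

Write $C_0=(1+3\beta)/(1-6\beta-\varepsilon)$ with $\varepsilon>0$. For small $\kappa$, choose $\delta$ so that $2\kappa\operatorname{Ent}(\mu')=\varepsilon$. Then $\delta\le Ce^{-\varepsilon/(2\kappa pT)}$, and Step One applies with $x_\infty=C_0(\mathcal E_*+C\delta^2)$. This proves (4.19).

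For the last claim, choose $\delta^2=c_2\mathcal E_s$ with a small constant $c_2$. By (4.14) with $r=p$, the entropy difference in (4.21) is bounded above by a constant. For small $\kappa$, we get $\mathcal D\ge\frac12(1-6\beta)\mathcal E_s$. Step One applies with $x_\infty=0$. ∎

**Remark 4.4** Combine Theorems 4.1 and 4.3, and fix $\varepsilon>0$. There is $s$, independent of $N$, such that $\lfloor sN/T\rfloor$ iterations give an error at most $C_0\mathcal E_*+e^{-c/\kappa}+\varepsilon$, with probability tending to one. By Remark 4.1, $o(N)$ iterations make no progress. By (3.4), the mean square error of the initial value under $\nu_s$ is at most $C\mathcal E_s$. Because of the factor $e^{-C/\Theta}$ in (4.20), we claim no polynomial bound on $s$ in terms of the accuracy or the dimension.

## 5 Two Examples

In both examples $X=W$, $f=0$ and $\Sigma=0$, and $\gamma$ is constant. Thus $J=\mathcal E$ and $\nabla\mathcal H=\nabla\ell$.

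### 5.1 The constants in Theorem 4.2 are optimal

Let $d=2p$, $g(x)=\sum_{j\le p}x_{2j-1}$ and $z(w)=(\cos w^j,\sin w^j)_{j\le p}$. Then $\ell=\sum_j\phi(w^j)$ with $\phi=1-\cos$. Assumptions B hold with $r=m=p$, and (4.16) holds with $\Lambda=1$. Put $\alpha=2\gamma pT/c_0$.

**Proposition 5.1** *Let $0<\alpha<2$ and $0<\omega<\min(1,2-\alpha)$. There is a smooth positive initial density for which $\mathcal E_s\le Ce^{-\omega\gamma s}$.*

The condition $\alpha<2$ means $\gamma mT<c_0$, so the threshold in (4.13) cannot be lowered. For $\alpha=1$, the rate $\omega\gamma$ is arbitrarily close to $c_0/(2rT)$, so the constant in (4.12) cannot be improved.

**Proof** Take $\rho^0\propto e^{-\ell/\delta}$ with small $\delta$. The solution remains a product of identical factors $\rho$ on the circle. In the time $\tau=\gamma s$, equation (4.17) reads

$$
\dot\rho=(\rho\sin w)'+\alpha u\rho'',\qquad u=\int\phi\rho\,dw=\frac{\mathcal E}{pT}.
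$$

Choose $\varepsilon>0$ with $\omega+2\varepsilon\le\min(1,2-\alpha)$, and an integer $j\ge2$ with $j\omega\ge1+\omega$. Put $P=\max_w\rho\phi^j$. Since $\sin^2=2\phi-\phi^2$,

$$
\dot u\le-(2-\alpha)u+\int\phi^2\rho\,dw\le-(2-\alpha-\varepsilon)u+CP.\tag{5.1}
$$

The second inequality follows by splitting the integral at $\phi=\varepsilon$.

At a maximum point of $\rho\phi^j$, we have $\rho'=-j\rho\sin w/\phi$ and $\rho''\le C\rho/\phi$. At that point,
$$(\rho\sin w)'=\rho\,\big(\cos w-j(1+\cos w)\big)\le-\rho.$$
With Young's inequality, we obtain

$$
\dot P\le-P+CuP^{1-1/j}\|\rho\|_\infty^{1/j}\le-(1-\varepsilon)P+Cu^j\|\rho\|_\infty.\tag{5.2}
$$

The maximum principle gives $\|\rho(\tau)\|_\infty\le C\delta^{-1/2}e^\tau$. Initially, $u(0)$ is of order $\delta$ and $P(0)\le C\delta^{3/2}$.

As long as $u\le2u(0)e^{-\omega\tau}$, inequality (5.2) gives $P\le C\delta^{3/2}e^{-\omega\tau}$. Then (5.1) gives $u\le(u(0)+C\delta^{3/2})e^{-\omega\tau}$. For small $\delta$ this strictly improves the assumed bound, which therefore holds for all $\tau$. ∎

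### 5.2 Plain SGD can pass exponentially many local minima

Let $p=1$, $d=4$, $g(x)=x_1+x_3$ and $z(w)=(\cos w,\sin w,\cos2w,\sin2w)$. Then

$$
\psi(\theta)=\tfrac12y^2+h\sum_n\ell(w_n),\qquad\ell(w)=2-\cos w-\cos2w .
$$

The function $\ell$ has two strict local minima, at $0$ and $\pi$, with values $0$ and $2$. So $\psi$ has $2^N$ strict local minima, and only one of them solves the BSDE. Under gradient descent with exact gradients, every subnetwork that starts near $\pi$ stays there. The gradient converges to zero, but the error stays bounded away from zero with probability tending to one.

On the other hand, (4.16) holds with $\Lambda=5$ and $\Sigma=0$, and B(i) holds with $r=1$. By Theorem 4.3, plain SGD with any sufficiently small constant learning rate satisfies $\mathcal E_s\to0$, for every smooth positive initial density.

## 6 Appendix

**Proof of Lemma 3.1** Add to $(X,Y)$ the coordinate $I$ with $dI_t=\langle\mu_t,f_y\rangle\,dt$. The resulting Markov process has generator $\langle\mu_t,\mathcal G_{t,\cdot}\rangle$, where

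$$
\mathcal G_{t,w}=b\cdot\partial_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_{xx})-f\,\partial_y+(\sigma z)\cdot\partial_{xy}+\tfrac12|z|^2\partial_{yy}+f_y\,\partial_i
$$

and $z=z(w,x)$. Let $P^\mu_{t,t'}$ be its transition operators.

Call a family of smooth functions of $(x,y,i)$ bounded if the derivatives of each order have a common polynomial bound. The coefficients of the stochastic equation have bounded derivatives of every positive order in the state, uniformly in $(t,w)$. The usual moment estimates for the derivatives of its flow are therefore uniform in $\mu$. Thus $P^\mu_{t,t'}$ preserves bounded families, uniformly in $(\mu,t,t')$. So do $\mathcal G_{t,w}$ and its derivatives in $(t,w)$. By the Kolmogorov equations, the difference quotients of $P^\mu_{t,t'}F$ in $t$ and $t'$ also form a bounded family, when $F$ ranges over one.

Itô's formula gives

$$
(P^{\mu'}_{t,t'}-P^\mu_{t,t'})F=\int_t^{t'}\big\langle\mu'_u-\mu_u,\;P^{\mu'}_{t,u}\,\mathcal G_{u,\cdot}\,P^\mu_{u,t'}F\big\rangle\,du.\tag{6.1}
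$$

The function in the bracket, and each of its state derivatives, is bounded and Lipschitz in $(u,w)$, with constants of polynomial growth. So the left side of (6.1), divided by $\mathsf d(\mu,\mu')$, forms a bounded family.

Now $v=\frac12P^\mu_{t,T}(y-g)^2$. The conditional expectation of $R^2\Gamma_t^2$ given $(X_t,Y_t)$ is $P^\mu_{t,T}[(y-g)^2e^{-2i}]$ at $i=0$. The exponential may be cut off, because $|I|\le\lambda T$. The coefficients $\mathcal H$ and $a$, and their $w$-derivatives, are obtained by applying $P^\mu_{0,t}$ to products of members of bounded families. Likewise, $\Pi^\mu\varphi(y)$ is obtained by applying $P^\mu_{0,T}$ to
$$(x',y',i')\mapsto\varphi\big(y-\eta e^{-i'}(y'-g(x'))\big).$$
All the assertions follow. ∎

**Proof of Lemma 4.2** Freeze the coefficients in (4.2), so that the equation is linear. By Lemmas 3.1 and 3.2, they are measurable in $s$ and Lipschitz in $t$, with bounded $w$-derivatives of all orders.

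We can realize all the controlled systems on one probability space, measurably in $s$, by writing $\mu_{s,t}$ and $\nu_s$ as images of Lebesgue measure on $[0,1]$. Then $a_{s,t}(w)=S(w)S(w)^*$, where

$$
S(w):L^2(\Omega;\mathbb R^{d+p})\to\mathbb R^p,\qquad
S(w)(\xi,\xi')=\mathbb E\big[R(\Gamma_tDz^\top\xi+\Sigma\xi')\big].\tag{6.2}
$$

This Hilbert–Schmidt operator is smooth in $w$, with bounded derivatives.

Write (4.2) in nondivergence form. The Feynman–Kac formula, with a cylindrical Brownian motion, gives a solution with the stated regularity. It is at least $e^{-Cs}\min\rho^0$. In the same way, the backward equation has solutions that are smooth in $w$, Lipschitz in $s$ and continuous in $t$. Using them as test functions shows that the linear equation has only one weak solution.

Hence $\mu$ is the solution just constructed. Moreover, $\mu_{s,t}$ is the law at time $s$ of the solution of

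$$
dw=-\gamma\nabla\mathcal H_{s,t}(w)\,ds+\gamma S_{s,t}(w)\,d\mathsf B_s,\tag{6.3}
$$

where $\mathsf B$ is a cylindrical Brownian motion and the initial law is $\rho^0dw$. ∎

**Proof of uniqueness in Theorem 4.1** Let $(\mu,\nu)$ and $(\mu',\nu')$ be two solutions. Write $\mathcal W_j$ for the Wasserstein distances, and put

$$
D_s^2=\int_0^T\mathcal W_2(\mu_{s,t},\mu'_{s,t})^2\,dt .
$$

Then $\mathsf d(\mu_s,\mu_s')\le\sqrt T\,D_s$.

Choose optimal couplings of $\mu_{s,t}$ and $\mu'_{s,t}$ measurably. Drive the two systems (3.1) by the projections of one white noise whose intensity is given by these couplings. The two systems have the same $X$. The Burkholder and Gronwall inequalities give, for fixed initial values,

$$
\|R-R'\|_j+\sup_t\|\Gamma_t-\Gamma'_t\|_j\le C_j(|y-y'|+D_s).\tag{6.4}
$$

By (4.5), the random map $y\mapsto y-\eta\Gamma_0R$ contracts $L^4$ distances by a factor $\varrho<1$. Apply the two maps to an optimal coupling of $\nu_s$ and $\nu'_s$. Invariance, (6.4) and Lemma 3.2 give

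$$
\mathcal W_4(\nu_s,\nu_s')\le\varrho\,\mathcal W_4(\nu_s,\nu_s')+CD_s .
$$

So $\mathcal W_4(\nu_s,\nu_s')\le CD_s$.

Use these couplings in (6.2). By Lemma 3.1, (6.4) and Hölder's inequality,

$$
|\nabla\mathcal H_{s,t}(w)-\nabla\mathcal H'_{s,t}(w')|+\|S_{s,t}(w)-S'_{s,t}(w')\|_{\rm HS}\le C(|w-w'|+D_s).
$$

Lift the two equations (6.3) to $\mathbb R^p$, and solve them with the same initial point and the same $\mathsf B$. On bounded intervals, Gronwall's inequality gives $\mathbb E|w_s-w_s'|^2\le C\int_0^sD_u^2\,du$, uniformly in $t$. Thus $D_s^2\le C\int_0^sD_u^2\,du$, and $D\equiv0$. It follows that $\mu=\mu'$, and that $\nu_s=\nu_s'$ for almost every $s$. ∎
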